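# Sharp Limits of Exit Incentives When Profits Are Not Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aïd, Pang and Tan pay polluting firms to leave a market in which production is a geometric Brownian motion and damage is a power of production. Their exit thresholds are *sequential*: the threshold of a firm does not involve the profits of the firms that leave after it. We determine the exact cost of this property when firms take payments as given. Over markets of all sizes, the smallest worst-case ratio between the cost of a sequential rule and that of the optimal uniform payment is an explicit constant $c^*\in(1,3/2)$. It depends on a single exponent $p\in(0,1)$ of the model, and equals $p^{-p}$ when $p\ge 1/2$. An explicit threshold rule attains it. The lower bound allows arbitrary randomised stopping times and a look-ahead over $o(N)$ of the $N$ firms.

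We then let firms with known market shares misreport profits lying in $[L,RL]$. We assume that production has not passed the first-best exit threshold of a monopolist with profit $L$. The best ratio of a voluntary dominant-strategy mechanism is of order $(1+HR^p)^p$, where $H$ is a Herfindahl-type concentration index. For fixed shares and fixed $L$, we find its exact asymptotics as $R\to\infty$.

**Keywords:** exit contracts, optimal stopping, competitive ratio, private information, market concentration.

**AMS:** 60G40, 68W27, 91B03, 91B26, 91B41.

## 1 Introduction

A government that pays for the closure of polluting plants seldom knows what those plants earn. This is a main argument for auctions such as those of the German coal phase-out (Srivastav and Zaehringer, 2024). When the offer rises over time, the least profitable plants come forward first. Their closure must be scheduled before the government knows the price of the remaining ones.

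Aïd, Pang and Tan (2025), hereafter APT, study exit payments that are identical for all firms, under full information. They propose closed-form exit thresholds in which the threshold of the $i$-th least profitable firm involves only the first $i$ firms. An optimal rule of this form would mean that learning the profits one at a time costs nothing.

The APT thresholds are optimal whenever they increase with $i$. They need not increase, however, and following them can then be arbitrarily costly (Section 2.3). We therefore ask how good *any* rule of this form can be. We also ask how much of the full-information value survives when firms can lie about their profits.

**Results** The cost of a policy is the expected discounted sum of forgone profits, payments and damages. Our benchmark is the least cost of a uniform payment under full information, which is the problem posed by APT. Let $\gamma$ be the damage exponent and $m\in(1,\gamma)$ the usual characteristic root, and put $p=(\gamma-m)/(\gamma-1)$.

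First, suppose that firms take payments as given. Over markets of all sizes, the best worst-case ratio of a sequential rule is an explicit constant $c^*$ (Theorem 2.1). It is always below $3/2$, and it equals $p^{-p}$ if $p\ge1/2$. The lower bound holds already for equal market shares, even if the rule sees the next $o(N)$ profits. So no formula that involves only earlier firms and a bounded number of later ones has a better guarantee.

Second, suppose that shares are public and profits are private and lie in $[L,RL]$. Suppose also that production has not passed the first-best threshold of a monopolist with profit $L$. Among all voluntary dominant-strategy mechanisms, sequential or not, the best ratio is $(1+HR^p)^p$ up to factors depending only on $\gamma$ and $m$ (Theorem 3.1). The index $H$ increases when firms merge. APT find numerically that concentration helps an informed regulator. Our bound shows that concentration also governs how much an uninformed regulator loses.

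**Related literature** The closest works are APT and He, Tan and Zou (2023). The latter reduce the design of a uniform exit contract to ordered multiple stopping, using the representation of Bank and El Karoui (2004). Lemma 2.1(i) below is their reduction. Both papers assume that all profits are known. An order constraint of this kind is classically handled by the ironing of Myerson (1981), which looks at later types. Theorem 2.1 measures the loss when this is forbidden.

Comparing an uninformed mechanism with an informed non-discriminatory one follows Goldberg et al. (2006) and Hartline and Yan (2011). Bergemann, Heumann and Morris (2025) obtain ratio guarantees for static procurement without a prior. Goldner, Immorlica and Lucier (2019) identify a dominant bidder as the obstacle to good carbon licence auctions in a Bayesian model. Kruse and Strack (2015) study the implementation of stopping rules for one privately informed agent.

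Three ideas in our proofs come from online algorithms.

- Splitting the cost into two-option problems is in the spirit of the treatment of multislope ski rental by Lotker, Patt-Shamir and Rawitz (2012). The classical ski-rental ratio $e/(e-1)$ of Karlin et al. (1994) exceeds $c^*$ for all parameter values.
- Designing a rule by holding its ratio constant resembles the policies of El-Yaniv et al. (2001).
- Averaging over instances to obtain a lower bound is the principle of Yao (1977).

**Roadmap** Section 2 treats price-taking firms and Section 3 treats strategic firms. Section 4 evaluates the constants for crude oil, and Section 5 concludes. The proofs are in the Appendix.

## 2 The case of price-taking firms

### 2.1 Model

We use the model of APT. Production follows $dX_t=\mu X_t\,dt+\sigma X_t\,dW_t$, with $X_0=x_0>0$, $\sigma>0$ and $\mu>\sigma^2/2$. Stopping times refer to any filtration in which $W$ is a Brownian motion, so randomisation is allowed.

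A *market* consists of shares $\lambda_1,\dots,\lambda_N>0$ with sum one and unit profits $0<\pi_1<\dots<\pi_N$. Firm $i$ earns $\pi_i\lambda_iX_t$ until it exits. When the active firms have total share $\Lambda$, damage accrues at rate $\ell(\Lambda X_t)^\gamma$, where $\ell>0$ and $\gamma\ge2$. The discount rate $\rho$ is such that
$$
a:=\frac1{\gamma\mu+\frac12\sigma^2\gamma(\gamma-1)-\rho}>0,\qquad b:=\frac1{\rho-\mu}>0 .
$$
Let $m\in(1,\gamma)$ be the positive root of $\frac12\sigma^2m(m-1)+\mu m=\rho$, and set
$$
p:=\frac{\gamma-m}{\gamma-1},\qquad r:=1-p=\frac{m-1}{\gamma-1}.
$$

Under a uniform payment process $Y$, firm $i$ receives $\lambda_iY_\tau$ if it exits at time $\tau$. It may also stay forever and receive nothing. It takes $Y$ as given and chooses an optimal $\tau_i$. Discounted payments are assumed integrable.

The *cost* is the expected discounted sum of forgone profits, payments and damages. The regulator's objective in APT equals $bx_0\sum_i\pi_i\lambda_i$ minus this cost.

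From now on, profits are measured in units of $pa\ell x_0^{\gamma-1}/(rb)$ and costs in units of $pa\ell x_0^\gamma$. A monopolist with profit $1$ then has first-best exit threshold $x_0$. Define
$$
A(\tau):=\frac1{rbx_0}\,\mathbb E\int_\tau^\infty e^{-\rho t}X_t\,dt,\qquad
B(\tau):=\frac1{pax_0^\gamma}\,\mathbb E\int_0^\tau e^{-\rho t}X_t^\gamma\,dt .
$$
In these units, firm $i$ forgoes $\lambda_i\pi_iA(\tau)$ by exiting at $\tau$. Running the whole market until $\tau$ causes damage $B(\tau)$.

To exit *at level* $\theta\ge1$ means to exit when $X$ first reaches $x_0\theta^{1/(\gamma-1)}$. Put
$$
\alpha(\theta):=\frac{\theta^{-r}}r,\qquad \beta(\theta):=\frac{\theta^p-1}p .
$$
Finally, with $\pi_0:=0$ and $\tilde\lambda_i:=\sum_{j\le i}\lambda_j$, let
$$
g_i:=(1-\tilde\lambda_i)^\gamma,\qquad \Delta_i:=g_{i-1}-g_i,\qquad
w_i:=2\pi_i\lambda_i+\tilde\lambda_{i-1}(\pi_i-\pi_{i-1}).
$$
We will often use the identities
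$$
\sum_{i\ge j}\Delta_i=g_{j-1},\qquad \sum_{j\le i}w_j=\pi_i\tilde\lambda_i+\sum_{j\le i}\pi_j\lambda_j. \tag{2.1}
$$

A *plan* is a family of stopping times $\tau_1\le\dots\le\tau_N$.

**Lemma 2.1.**

*(i) Best responses to a uniform payment form a plan, and the cost is at least*
$$
C(\tau):=\sum_{i=1}^N\big(w_iA(\tau_i)+\Delta_iB(\tau_i)\big). \tag{2.2}
$$
*Conversely, every plan is induced by a uniform payment at cost $C(\tau)$.*

*(ii) If $B(\tau)=\beta(\theta)$ for some $\theta\in[1,\infty)$, then $A(\tau)\ge\alpha(\theta)$. Exit at level $\theta$ gives $A=\alpha(\theta)$ and $B=\beta(\theta)$.*

By (ii), each $\tau_i$ in a plan of finite cost can be replaced by the hitting time with the same value of $B$. This preserves the order and does not raise the cost. The optimal full-information cost is therefore
$$
C^*=\min_{1\le\theta_1\le\dots\le\theta_N}\ \sum_{i=1}^N\big(w_i\alpha(\theta_i)+\Delta_i\beta(\theta_i)\big). \tag{2.3}
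$$

**Definition 2.1.** A *rule* assigns a plan to each market. It has *look-ahead $k$* if, for every $i$, the time $\tau_i$ depends on the market only through the shares and the profits $\pi_j$ with $j\le i+k$. It is *sequential* if it has look-ahead $0$.

The thresholds of APT correspond to the levels $\max(1,w_i/\Delta_i)$, which involve only the first $i$ firms.

### 2.2 Main result

Define
$$
\varphi(z):=\frac{1+rz}{z^r},\qquad I(z):=\int_1^z\frac{r\,dt}{\varphi(z)t^r-1}.
$$
We have $\varphi'(z)=rz^{-r-1}(pz-1)$, so $\varphi$ decreases on $[1,1/p]$ from $1+r$ to $p^{-p}>1$. Hence $I$ is continuous and increasing on this interval, with $I(1)=0$. Set
$$
z^*:=\max\{z\in[1,1/p]: I(z)\le1\},\qquad c^*:=\varphi(z^*). \tag{2.4}
$$
Define the nondecreasing Lipschitz function $T:[0,\infty)\to[1,\infty)$ by
$$
\int_1^{T(s)}\frac{r\,dt}{c^*t^r-1}=s\quad\text{if } s\le I(z^*),\qquad
T(s)=z^*\max(s,1)\quad\text{if } s\ge I(z^*). \tag{2.5}
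$$

**Theorem 2.1 (The exact cost of sequential exit).**

*(i) Let firm $i$ exit at level $T(s_i)$, where*
$$
s_i:=\sum_{j\le i}\frac{w_j}{g_{j-1}} .
$$
*This rule is sequential, and its cost is at most $c^*C^*$ in every market.*

*(ii) For every $c<c^*$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$, every rule with look-ahead $k\le\delta N$ costs more than $c\,C^*$ in some market of $N$ firms with equal shares.*

*(iii) One has $p^{-p}\le c^*<3/2$. Moreover, $c^*=p^{-p}$ if and only if $I(1/p)\le1$, which holds whenever $p\ge1/2$.*

In the original units, and when $s_i\ge1$, the threshold in (i) is
$$
x_i=\bigg(z^*\,\frac{b(m-1)}{a\ell(\gamma-m)}\sum_{j\le i}\frac{\pi_j(\lambda_j+\tilde\lambda_j)-\pi_{j-1}\tilde\lambda_{j-1}}{(1-\tilde\lambda_{j-1})^\gamma}\bigg)^{1/(\gamma-1)} .
$$
It uses neither $N$ nor the shares of later firms. The payments need no advance knowledge either: the proof of Lemma 2.1 pays them as a flow that depends only on the profit of the last firm to have left.

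The lower bound comes from the following dilemma. Suppose that most firms have left, and that the next one is more profitable than its predecessor. Removing it raises the payment owed to all earlier firms. This is worthwhile if the remaining firms would leave at about the same price, and premature if they would ask for much more. A sequential rule must act identically in the two cases.

### 2.3 The case of three firms

The levels $\max(1,w_i/\Delta_i)$ minimise (2.3) term by term, so they are optimal when they are ordered. Theorem 2.1(i) of APT states that they always are. Its proof applies a convexity inequality with an arbitrary weight, although the inequality holds only for some weights.

Take shares $(\frac12,\eta,\frac12-\eta)$ and profits $(1,2,3)$, and let $\eta\to0$. Then $w_2/\Delta_2\ge1/(2\gamma\eta)$, while $w_3/\Delta_3$ stays bounded. Any uniform payment that keeps firm 2 active until level $w_2/\Delta_2$ also keeps firm 3 active. Its cost is therefore at least
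$$
(\tfrac12-\eta)^\gamma\,\beta\big(1/(2\gamma\eta)\big)\longrightarrow\infty .
$$
Closing all three firms at once costs at most $5/r$. Thus the ratio to $C^*$ is unbounded already for three firms, whereas the rule of Theorem 2.1 stays below $3/2$.

## 3 The case of strategic firms

### 3.1 The setting with private profits

A large firm may overstate its profit in order to raise its payment. We now allow this, and we also allow the regulator to question all firms at time zero and to pay them differently.

The shares are public. The profile $\pi\in[L,RL]^N$ is private, where $L\ge1$ and $R\ge1$. The condition $L\ge1$ says that $x_0$ does not exceed the first-best threshold of a monopolist with profit $L$. The benchmark $C^*(\pi)$ is (2.3), computed after sorting the firms by profit, with ties broken by a fixed priority.

A *mechanism* maps reported profits to stopping times $\tau_i(\pi)$, in any order, and to payments. Let $\lambda_iS_i(\pi)$ be the expected discounted payment to firm $i$. The mechanism is *truthful* if honest reporting is a dominant strategy and participation is voluntary. That is, for all $i$, $\pi$ and $u\in[L,RL]$,
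$$
S_i(\pi)-\pi_iA(\tau_i(\pi))\ \ge\ \max\big\{0,\ S_i(u,\pi_{-i})-\pi_iA(\tau_i(u,\pi_{-i}))\big\}.
$$
Its cost is $\sum_i\lambda_i(\pi_iA(\tau_i)+S_i)$ plus the damage. Let
$$
\Gamma:=\inf_{\text{truthful mechanisms}}\ \sup_{\pi\in[L,RL]^N}\frac{\text{cost at }\pi}{C^*(\pi)} .
$$

We use the standard characterisation of truthfulness (Myerson, 1981; Archer and Tardos, 2001). Write $y_i(u):=A(\tau_i(u,\pi_{-i}))$. In a truthful mechanism, $y_i$ is nonincreasing and
$$
S_i(\pi)\ \ge\ \pi_iy_i(\pi_i)+\int_{\pi_i}^{RL}y_i(u)\,du. \tag{3.1}
$$
Conversely, if every $y_i$ is nonincreasing, equality in (3.1) defines a truthful mechanism.

### 3.2 Main result

Define the concentration index
$$
H:=\sum_{i=1}^N\frac{\lambda_i^{1+\gamma r}}{(1+\lambda_i)^r}.
$$
Each summand divided by $\lambda_i$ is increasing in $\lambda_i$, so $H$ increases when two firms merge. Let $C_0$ be the value of (2.3) when all profits equal $L$, minimised over the orderings of the firms.

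**Theorem 3.1 (The cost of private profits).** *Let $L\ge1$ and $R\ge1$.*

*(i) There is a constant $K$, depending only on $\gamma$ and $m$, such that for all $N$ and all shares,*
$$
K^{-1}(1+HR^p)^p\ \le\ \Gamma\ \le\ K(1+HR^p)^p .
$$

*(ii) For fixed shares and fixed $L$, one has $\Gamma/c_R\to1$ as $R\to\infty$, where*
$$
c_R:=r^r\Big(\frac{H(RL)^p}{pr\,C_0}\Big)^p .
$$

*(iii) Apply the rule of Theorem 2.1 to the sorted reports, with equality in (3.1). This mechanism is truthful. For fixed $L$ and $R$, its worst-case ratio is at most $c^*+o(1)$ as $\max_i\lambda_i\to0$.*

**Remark 3.1.** With equal shares, $H$ is of order $N^{-\gamma r}$. Hence $\Gamma$ stays bounded if and only if
$$
R=O\big(N^{\gamma(m-1)/(\gamma-m)}\big).
$$
For fixed shares, $\Gamma$ grows like $R^{p^2}$. Part (iii) shows that the guarantee of Theorem 2.1 does not rely on price-taking when firms are small and the range of profits is fixed.

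## 4 Economic application

We take the crude oil parameters of APT: $\mu=0.02$, $\sigma=0.08$ and $\gamma=4$. The entries below are rounded. In the second row, $c^*$ is obtained by solving $I(z)=1$ numerically.

| $\rho$ | $m$ | $p$ | $c^*$ | Growth of $\Gamma$, fixed shares | $\Gamma$ bounded, equal shares |
|---|---|---|---|---|---|
| 3% | 1.41 | 0.86 | 1.13 | $R^{0.75}$ | $R=O(N^{0.63})$ |
| 10% | 3.55 | 0.15 | 1.47 | $R^{0.02}$ | $R=O(N^{22.7})$ |

The two obstacles respond differently to the discount rate. At 3%, learning profits one at a time adds about 13% to the cost in the worst case, but the loss from misreporting grows quickly with $R$. At 10%, sequential learning can add about 47%, while the loss from misreporting grows very slowly.

## 5 Conclusion

With price-taking firms, a sequential rule can come within the factor $c^*<3/2$ of the optimal uniform payment. No smaller factor holds over all markets, even with randomisation or $o(N)$ look-ahead. Under the assumptions of Section 3, the loss from misreporting is governed by the single quantity $HR^p$.

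We have not determined the best sequential ratio for a fixed number of firms. Nor do our lower bounds for strategic firms cover mechanisms that rely on what firms know about each other.

## A Appendix

For $s\ge0$, let $V(s):=\min_{\theta\ge1}\{s\alpha(\theta)+\beta(\theta)\}$. The minimum is attained at $\theta=\max(s,1)$, so
$$
V(s)=\frac sr\quad(s\le1),\qquad V(s)=\frac{s^p}{pr}-\frac1p\ \ge\ \frac{s^p}r\quad(s\ge1).
$$
In particular, $V'(s)=\alpha(\max(s,1))\le1/r$. Minimising over all $\theta>0$ instead shows that $V(s)\ge s^p/(pr)-1/p$ for every $s$.

### A.1 Proof of Lemma 2.1

(i) Let $i<j$. Firm $i$ weakly prefers $\tau_i$ to $\tau_i\wedge\tau_j$, and firm $j$ weakly prefers $\tau_j$ to $\tau_i\vee\tau_j$. Add the two inequalities, written per unit of share. The payments cancel, leaving
$$
(\pi_i-\pi_j)\,\mathbb E\int_{\tau_i\wedge\tau_j}^{\tau_i}e^{-\rho t}X_t\,dt\ge0 .
$$
Hence $\tau_i\le\tau_j$ almost surely.

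Let $S_i$ be the expected discounted payment to firm $i$ per unit of share, and let $U_i:=S_i-\pi_iA(\tau_i)$. Firm $N$ may stay forever, so $U_N\ge0$. Firm $i$ may choose $\tau_{i+1}$, so $U_i\ge U_{i+1}+(\pi_{i+1}-\pi_i)A(\tau_{i+1})$. Therefore
$$
S_i\ge\pi_iA(\tau_i)+\sum_{j>i}(\pi_j-\pi_{j-1})A(\tau_j). \tag{A.1}
$$
Forgone profits and payments thus total at least $\sum_iw_iA(\tau_i)$. The $\gamma$-th power of the active share at time $t$ is $\sum_i\Delta_i\mathbf 1_{\{t<\tau_i\}}$, so the damage is $\sum_i\Delta_iB(\tau_i)$.

Conversely, given a plan, let $P_t:=\sum_j(\pi_j-\pi_{j-1})\mathbf 1_{\{t\ge\tau_j\}}$. Pay every firm that has left the flow $P_tX_t$ per unit of share, with $P$ in the same unit as profits. Equivalently, offer the lump sum
$$
Y_t=\mathbb E\Big[\int_t^\infty e^{-\rho(s-t)}P_sX_s\,ds\ \Big|\ \mathcal F_t\Big].
$$
Since $P_t<\pi_i$ before $\tau_i$ and $P_t\ge\pi_i$ afterwards, $\tau_i$ is the smallest best response of firm $i$. Equality holds in (A.1).

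(ii) Let $Z=X/x_0$. For bounded $\tau$, Dynkin's formula gives
$$
\mathbb E[e^{-\rho\tau}Z_\tau]=rA(\tau),\qquad \mathbb E[e^{-\rho\tau}Z_\tau^m]=1,\qquad \mathbb E[e^{-\rho\tau}Z_\tau^\gamma]=1+pB(\tau).
$$
Since $m=p+r\gamma$, Hölder's inequality yields $1\le(rA(\tau))^p(1+pB(\tau))^r$. For general $\tau$ with $B(\tau)<\infty$, apply this to $\tau\wedge n$ and let $n\to\infty$. If $1+pB(\tau)=\theta^p$, we obtain $rA(\tau)\ge\theta^{-r}$.

For the hitting time of $z=\theta^{1/(\gamma-1)}$ by $Z$, the three identities persist by bounded convergence. They give $rA=z^{1-m}=\theta^{-r}$ and $1+pB=z^{\gamma-m}=\theta^p$. ∎

### A.2 A one-dimensional problem and its solution

For a measurable function $\Theta$ with values in $[1,\infty)$, put
$$
F_\Theta(s):=\int_0^s\alpha(\Theta(u))\,du+\beta(\Theta(s)).
$$

**Lemma A.1.** *The function $c^*V-F_T$ is nonnegative and bounded. It vanishes identically if $z^*<1/p$.*

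*Proof.* Both $V$ and $F_T$ vanish at $0$, and $F_T'=\alpha(T)(1+rT')$ almost everywhere. There are three ranges.

- On $(0,I(z^*))$, (2.5) gives $1+rT'=c^*T^r$. Hence $F_T'=c^*/r=c^*V'$.
- On $(I(z^*),1)$, we have $F_T'=\alpha(z^*)\le c^*V'$. This interval is empty if $z^*<1/p$.
- On $(1,\infty)$, we have $F_T'(s)=\varphi(z^*)\alpha(s)=c^*V'(s)$. ∎

**Lemma A.2.** *For every $c\in(0,c^*)$ there are $h>0$ and an integer $J$ with the following property. For all $\theta_1,\dots,\theta_J\in[1,\infty)$, some $j\le J$ satisfies*
$$
h\sum_{l\le j}\alpha(\theta_l)+\beta(\theta_j)>c\,V(jh).
$$

*Proof.* Let $G(s):=\exp(-\int_0^sdu/T(u))$ and $\nu(ds):=G(s)\,ds/T(s)$. For $s\ge1$ we have $G(s)=G(1)s^{-1/z^*}$, so $\nu$ is a probability measure. Consider
$$
E(\bar s):=\int_0^{\bar s}(F_T-cV)\,d\nu-c\,G(\bar s)V(\bar s).
$$
If $z^*<1/p$, then $F_T=c^*V$ and $G(\bar s)V(\bar s)\to0$ as $\bar s\to\infty$. If $z^*=1/p$, then $GV$ and $c^*V-F_T$ are bounded, while $\int_0^\infty V\,d\nu=\infty$. In both cases we can fix $\bar s$ with $E(\bar s)>0$. Choose $J$ so that $h:=\bar s/J$ satisfies $ch/r<E(\bar s)$.

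Suppose that the conclusion fails for some $\theta_1,\dots,\theta_J$. Let $\Theta=\theta_j$ on $((j-1)h,jh]$. On that interval,
$$
F_\Theta(s)\le F_\Theta(jh)\le cV(jh)\le cV(s)+ch/r. \tag{A.2}
$$

Let $\Phi(s):=\int_0^s(\alpha(\Theta)-\alpha(T))\,du$. The function $\theta\mapsto T(s)\alpha(\theta)+\beta(\theta)$ is minimal at $\theta=T(s)$, so $\beta(\Theta)-\beta(T)\ge-T\Phi'$. Consequently, almost everywhere,
$$
(G\Phi)'=\frac GT\,(T\Phi'-\Phi)\ \ge\ \frac GT\,(F_T-F_\Theta).
$$
Integrating, and using $\Phi(\bar s)\le F_\Theta(\bar s)\le cV(\bar s)$, we get
$$
\int_0^{\bar s}(F_T-F_\Theta)\,d\nu\le c\,G(\bar s)V(\bar s).
$$
Together with (A.2), this gives $E(\bar s)\le ch/r$, a contradiction. ∎

### A.3 Proof of Theorem 2.1

(i) Set $s_0=0$. By (2.1), $w_j=(s_j-s_{j-1})\sum_{i\ge j}\Delta_i$. The cost of ordered levels $\theta_i$ therefore equals
$$
\sum_i\Delta_i\Big[\sum_{j\le i}(s_j-s_{j-1})\alpha(\theta_j)+\beta(\theta_i)\Big].
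$$
Since $\alpha(\theta_j)\ge\alpha(\theta_i)$ for $j\le i$, the bracket is at least $V(s_i)$. Thus
$$
C^*\ge\sum_i\Delta_iV(s_i). \tag{A.3}
$$
The levels $\theta_i=T(s_i)$ are ordered and involve only the first $i$ firms. For these levels the bracket is at most $F_T(s_i)$, because $\alpha\circ T$ is nonincreasing. By Lemma A.1 and (A.3), the cost is at most
$$
\sum_i\Delta_iF_T(s_i)\le c^*C^*. \tag{A.4}
$$
Both (A.3) and (A.4) remain valid when some profits are tied.

(ii) Fix a positive $c'\in(c,c^*)$, and take $h$ and $J$ from Lemma A.2 for $c'$. Choose $\varepsilon\in(0,1/4)$ with
$$
c'\,\frac{(1-2\varepsilon)(1-\varepsilon)^\gamma}{1+3\varepsilon}>c .
$$
Set $\delta:=\varepsilon^2/(2J)$ and $N_0:=1/\delta$, and let $N\ge N_0$ and $k\le\delta N$.

*The markets.* All shares equal $1/N$. Call the last $n:=\lceil\varepsilon N\rceil$ firms the tail. Its share $\zeta:=n/N$ is at most $2\varepsilon$. At the start of the tail, mark $J$ consecutive blocks of $k+1$ firms. Together they contain $J(k+1)\le\varepsilon n$ firms.

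For $j\le J$, the market $M_j$ has the following base profits:

- $0$ before the tail;
- $\zeta^\gamma h\min(l,j)$ in block $l$;
- $\zeta^\gamma hj$ after the last block.

To make profits positive and strictly increasing, add $\eta i/N$ to the profit of firm $i$, where $\eta:=\varepsilon r\zeta^\gamma V(h)/2$.

*The benchmark.* In $M_j$, close the firms before the tail at once, and close the tail at level $\max(1,jh)$. The weights $w_i$ are linear in the profits. By (2.1), the base profits contribute total weight at most $(1+\zeta)\zeta^\gamma jh$, all of it on the tail. The perturbation contributes nonnegative weights of total at most $2\eta$. The $\Delta_i$ of the tail sum to $\zeta^\gamma$. Hence
$$
C^*(M_j)\le(1+\zeta)\zeta^\gamma V(jh)+2\eta/r\le(1+3\varepsilon)\zeta^\gamma V(jh). \tag{A.5}
$$

*The rule.* Let $i_l$ be the first firm of block $l$. The markets $M_j$ with $j\ge l$ agree up to firm $i_l+k$. So the rule gives firm $i_l$ the same stopping time $\tau^{(l)}$ in all of them.

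In $M_j$, we have $w_{i_l}\ge(1-\zeta)\zeta^\gamma h$ for $l\le j$. Moreover, a share of at least $(1-\varepsilon)\zeta$ stays active until $\tau^{(j)}$. By (2.2), the cost in $M_j$ is at least
$$
(1-2\varepsilon)(1-\varepsilon)^\gamma\zeta^\gamma\Big[h\sum_{l\le j}A(\tau^{(l)})+B(\tau^{(j)})\Big].
$$
If some $B(\tau^{(j)})$ is infinite, we are done. Otherwise define $\theta_l$ by $B(\tau^{(l)})=\beta(\theta_l)$. By Lemmas 2.1(ii) and A.2, the bracket exceeds $c'V(jh)$ for some $j$. Comparison with (A.5) proves (ii).

(iii) The inequality $c^*\ge p^{-p}$ and its equality case follow from (2.4).

On $[1,1/p]$, an interval of length $r/p$, the function $t\mapsto p^{-p}t^r-1$ is concave. Its value at $1$ is at least $p\log(1/p)\ge pr$, and its value at $1/p$ is $r/p$. Bound it below by its chord, and use that the logarithmic mean dominates the geometric mean. This gives
$$
I(1/p)\le r\cdot\frac{r/p}{\sqrt{pr\cdot r/p}}=\frac rp ,
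$$
which is at most $1$ if $p\ge1/2$.

Finally, suppose that $c^*\ge3/2$. Since $p^{-p}\le e^{1/e}<3/2$, we have $z^*<1/p$ and hence $I(z^*)=1$. For $z=2.05$, maximising over $r$ gives
$$
\varphi(z)\le \frac{z^{1+1/z}}{e\log z}<1.492 .
$$
As $\varphi\ge c^*$ on $[1,z^*]$, it follows that $z^*<2.05$.

For $t\in[1,2.05]$ and $u=\log t$, we have $\frac34u^2<\frac12$. Therefore
$$
\frac{c^*t^r-1}r\ \ge\ \frac1{2r}+\frac32u+\frac34ru^2\ \ge\ \frac12+\frac32u+\frac34u^2 .
$$
The right side is concave in $t$. It equals $1/2$ at $t=1$ and exceeds $1.96$ at $t=2.05$. The chord bound gives $I(z^*)\le1.05\log(3.92)/1.46<1$, a contradiction. ∎

### A.4 Proof of Theorem 3.1

Put $q:=r/p$ and $\kappa_i:=(1+\lambda_i)^p\lambda_i^{\gamma r}$. The letter $K$ denotes positive constants that depend only on $\gamma$ and $m$.

**Step 1: a constant lower bound.** Given any exit times, let $\bar\tau$ be the first time by which a share of at least $1/2$ has left. Then $2L\sum_i\lambda_iA(\tau_i)\ge LA(\bar\tau)$, and the damage is at least $2^{-\gamma}B(\bar\tau)$. By Lemma 2.1(ii), the sum of these two quantities is at least $2^{-\gamma}V(L)\ge2^{-\gamma}L^p/r$.

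This bounds from below both $C_0$ and the cost of any truthful mechanism. Closing all firms together gives $C^*(L,\dots,L)\le V(2L)\le2L^p/(pr)$. Hence $\Gamma\ge1/K$. Also, $w_i\ge2L\lambda_i$ at every profile, so
$$
C^*(\pi)\ge C_0\ge2^{-\gamma}L^p/r . \tag{A.6}
$$

**Step 2: the lower bounds in (i) and (ii).** If $R<4$, then $HR^p\le4$ and Step 1 suffices. Let $R\ge4$, and consider a truthful mechanism whose ratio is at most some $c\ge1$.

Fix $\pi\in[L,2L]^N$, a firm $i$ and a report $u\in(2L,RL]$. At the profile $(u,\pi_{-i})$, firm $i$ is last. Its weight is at most $(1+\lambda_i)u$, and the other weights total at most $4L$. Close the other firms at level $2L$, and firm $i$ at level $(1+\lambda_i)u\lambda_i^{-\gamma}$. This shows that
$$
C^*(u,\pi_{-i})+\frac1p\le\frac{4L^p+\kappa_iu^p}{pr}.
$$

The damage under the mechanism is at least $\lambda_i^\gamma B(\tau_i)$. Writing $B(\tau_i(u,\pi_{-i}))=\beta(\theta)$ and using $c\ge1$, we get
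$$
\lambda_i^\gamma\theta^p\le\frac cr\,(4L^p+\kappa_iu^p).
$$
By Lemma 2.1(ii),
$$
y_i(u)\ge\frac1r\Big(\frac rc\Big)^q\lambda_i^{\gamma q}\,(4L^p+\kappa_iu^p)^{-q}.
$$

By (3.1), the payments at $\pi$ total at least $\sum_i\lambda_i\int_{2L}^{RL}y_i(u)\,du$. They are at most $c\,C^*(\pi)$. The infimum of $C^*$ over $[L,2L]^N$ is $C_0$, because any ordering of the firms is realised by profits arbitrarily close to $L$. Since $1+q=1/p$, we obtain
$$
c^{1/p}\,C_0\ \ge\ r^{q-1}L^p\sum_i\lambda_i^{1+\gamma q}\int_2^R(4+\kappa_iv^p)^{-q}\,dv. \tag{A.7}
$$

For fixed shares, the sum is asymptotic to $HR^p/p$ as $R\to\infty$. This proves $\liminf\Gamma/c_R\ge1$.

For the uniform bound, consider a firm with $\lambda_i^{\gamma r}R^p\ge1$. Its integral is at least $\frac R2(6\lambda_i^{\gamma r}R^p)^{-q}$, so its term in the sum is at least $\lambda_i^{1+\gamma r}R^p/K$. The remaining firms contribute at most $1$ to $HR^p$. As $C_0\le KL^p$, (A.7) gives $c^{1/p}\ge(HR^p-1)/K$. Hence $\max(\Gamma,1)^{1/p}\ge(HR^p-1)/K$. Together with $\Gamma\ge1/K$, this proves the lower bound in (i).

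**Step 3: the upper bound in (i).** Let
$$
\Lambda(v):=\sum_{j:\,\pi_j>v}\lambda_j,\qquad \Lambda_i(v):=\lambda_i+\sum_{j\ne i:\,\pi_j>v}\lambda_j,\qquad \xi:=1+HR^p .
$$
If firm $i$ reports $u$, close it at level
$$
\theta_i(u):=\xi\int_0^u\Lambda_i(v)^{-\gamma}\,dv .
$$
This level is at least $u\ge1$ and increases with $u$. With equality in (3.1), the mechanism is truthful. Using the same formulas for $\theta_i$ and $\alpha$ on all of $(0,\infty)$, we have
$$
\pi_iy_i(\pi_i)\le S_i\le\int_0^{RL}\alpha(\theta_i(u))\,du. \tag{A.8}
$$

Label the firms in sorted order. For $u\le\pi_N$, put $\psi(u):=\int_0^u\Lambda(v)^{-\gamma}dv$. Firm $i$ exits at level $\xi\psi_i$, where
$$
\psi_i:=\psi(\pi_i)=\sum_{j\le i}\frac{\pi_j-\pi_{j-1}}{g_{j-1}} .
$$
Let $\Psi:=\sum_i\Delta_i\psi_i^p$. The damage is at most $\xi^p\Psi/p$.

We claim that $\Psi\le KC^*$. Let $n$ be the first index with $\tilde\lambda_n\ge1/2$. Then $g_{n-1}\ge2^{-\gamma}$, so $\psi_n\le2^\gamma\pi_n$. By (2.1), $s_n\ge\pi_n/2\ge1/2$. For $j>n$ we have $w_j\ge(\pi_j-\pi_{j-1})/2$. It follows that $\psi_i\le2^{\gamma+1}s_i$ and $s_i^p\le2V(s_i)$ for all $i\ge n$. Since $\psi_i$ is nondecreasing in $i$ and $\sum_{i\ge n}\Delta_i\ge2^{-\gamma}$, (A.3) gives
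$$
\Psi\le2^\gamma\sum_{i\ge n}\Delta_i\psi_i^p\le KC^* .
$$

To bound the payments, let $v_i:=\inf\{v\ge0:\Lambda(v)<\lambda_i\}\le\pi_N$. Below $v_i$ we have $\Lambda_i\le2\Lambda$, and above it $\Lambda_i\le2\lambda_i$. Thus
$$
\theta_i(u)\ge2^{-\gamma}\xi\,\psi(u)\quad(u\le v_i),\qquad
\theta_i(u)\ge(2\lambda_i)^{-\gamma}\xi\,(u-v_i)\quad(u>v_i).
$$
Summation by parts gives
$$
\int_0^{\pi_N}\psi(u)^{-r}du=\frac1p\sum_jg_{j-1}(\psi_j^p-\psi_{j-1}^p)=\frac\Psi p .
$$
By (A.8), $S_i\le K\xi^{-r}\big(\Psi+\lambda_i^{\gamma r}(RL)^p\big)$. Using (A.6), the total cost is at most
$$
K\big(\xi^p+\xi^{-r}(1+HR^p)\big)C^*=2K(1+HR^p)^p\,C^* .
$$

**Step 4: the upper bound in (ii).** Fix $Q>1$. Let $\bar\pi_i$ be the largest report of the firms other than $i$, with $\bar\pi_i=L$ if $N=1$. Use the levels
$$
\theta_i(u):=u+\xi_i\,(u-Q\bar\pi_i)^+,\qquad \xi_i:=(c_R/r)^{1/p}(1+\lambda_i)\lambda_i^{-\gamma},
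$$
with equality in (3.1). This mechanism is truthful and satisfies (A.8).

Label the firms in sorted order. Let $\chi=1$ if $\pi_N>Q\bar\pi_N$, and $\chi=0$ otherwise. Each firm $i<N$ exits at level $\pi_i$. By subadditivity of $x\mapsto x^p$, the damage is at most
$$
\frac{\pi_N^p}p+\chi\,\frac{\lambda_N^\gamma\xi_N^p\pi_N^p}p=\frac{\pi_N^p}p+\chi\,c_R\,\frac{\kappa_N\pi_N^p}{pr}.
$$
Forgone profits are at most $\pi_N^p/r$. Splitting the integral in (A.8) at $Q\bar\pi_i$, the payments total at most
$$
\frac{(Q\pi_N)^p}{pr}+\frac{(RL)^p}{pr}\sum_i\lambda_i\xi_i^{-r}=\frac{(Q\pi_N)^p}{pr}+c_RC_0 .
$$
The equality uses $\sum_i\lambda_i\xi_i^{-r}=(r/c_R)^qH$ and the definition of $c_R$. The cost is therefore at most
$$
KQ^p\pi_N^p+c_R\Big[C_0+\chi\,\frac{\kappa_N\pi_N^p}{pr}\Big]. \tag{A.9}
$$

By (2.1), $s_N\ge\pi_N$, so (A.3) gives $C^*\ge\lambda_N^\gamma\pi_N^p/r$. Hence the first term of (A.9), divided by $C^*$, is bounded independently of $R$ and $\pi$.

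If $\chi=0$, the bracket in (A.9) is at most $C^*$ by (A.6). If $\chi=1$, then $w_N\ge(1-1/Q)(1+\lambda_N)\pi_N$. Keeping only the last term of (2.3), we get
$$
C^*\ge\lambda_N^\gamma V(w_N\lambda_N^{-\gamma})\ge\Big(1-\frac1Q\Big)\frac{\kappa_N\pi_N^p}{pr}-\frac1p .
$$
In this case we also have $C^*\ge(\min_i\lambda_i)^\gamma Q^p/r$. So in both cases the bracket is at most $(1+\varepsilon_Q)C^*$, where $\varepsilon_Q\to0$ as $Q\to\infty$, uniformly in $R$ and $\pi$.

Letting $R\to\infty$ and then $Q\to\infty$ gives $\limsup\Gamma/c_R\le1$.

**Step 5: proof of (iii).** Let $s_i(u)$ be the index that the rule of Theorem 2.1 assigns to firm $i$ when it reports $u$. From the definition of the weights,
$$
s_i(u)=\int_0^u\frac{1-\Lambda_i(v)}{\Lambda_i(v)^\gamma}\,dv+\sum_{l\text{ ranked before }i}\frac{2\pi_l\lambda_l}{\omega_l^\gamma}+\frac{2u\lambda_i}{\omega_i^\gamma},
$$
where $\omega_l$ is the total share of firm $l$ and the firms ranked after it. Raising $u$ increases the integral and the last term, and can only add terms to the sum. So $s_i(u)$ is nondecreasing and the mechanism is truthful.

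Label the firms in the order of their true profits. Put $f:=\alpha\circ T$, which is nonincreasing and Lipschitz. Per unit of share, firm $i$ receives its forgone profit plus the rent $\int_{\pi_i}^{RL}f(s_i(u))\,du$.

For $u<\pi_N$, define
$$
s(u):=\int_0^u\frac{1-\Lambda(v)}{\Lambda(v)^\gamma}\,dv+\sum_{l:\,\pi_l<u}\frac{2\pi_l\lambda_l}{g_{l-1}} .
$$
On $(\pi_{j-1},\pi_j)$, this function runs from $s_{j-1}$ to $s_j-2\pi_j\lambda_j/g_{j-1}$ with slope $\tilde\lambda_{j-1}/g_{j-1}$. Hence
$$
\tilde\lambda_{j-1}\int_{\pi_{j-1}}^{\pi_j}f(s(u))\,du+2\pi_j\lambda_jf(s_j)\le g_{j-1}\int_{s_{j-1}}^{s_j}f(v)\,dv .
$$
Sum over $j$ and add the damage. If each rent were $\int_{\pi_i}^{\pi_N}f(s(u))\,du$, the cost would be at most $\sum_i\Delta_iF_T(s_i)$, which is at most $c^*C^*$ by (A.4). It remains to compare the two rents.

Fix $\varepsilon\in(0,1/4)$ and suppose that $\max_i\lambda_i\le\varepsilon$. Let $v_\varepsilon:=\inf\{v\ge0:\Lambda(v)<\varepsilon\}\le\pi_N$.

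- For $\pi_i<u<v_\varepsilon$, all active shares appearing in $s(u)$ are at least $\varepsilon$. Passing from $s(u)$ to $s_i(u)$ raises each of them by at most $\lambda_i$, removes the term $l=i$, and adds nonnegative terms. So $s_i(u)\ge s(u)-K_\varepsilon\lambda_i$, where $K_\varepsilon$ depends only on $\varepsilon$, $\gamma$ and $RL$.
- For $u>v_\varepsilon$, we have $s_i(u)\ge\frac12(2\varepsilon)^{-\gamma}(u-v_\varepsilon)$. Since $T(s)\ge s$, this range adds at most $K\varepsilon^{\gamma r}(RL)^p$ to the rent.

The cost is therefore at most
$$
c^*C^*+K\,K_\varepsilon RL\max_i\lambda_i+K\varepsilon^{\gamma r}(RL)^p .
$$
Divide by $C^*$ and use (A.6). Letting $\max_i\lambda_i\to0$ and then $\varepsilon\to0$ proves (iii). ∎

## References

Aïd, R., Pang, X. and Tan, X. (2025). Exit incentives for carbon emissive firms. arXiv:2505.04301.

Archer, A. and Tardos, É. (2001). Truthful mechanisms for one-parameter agents. *Proc. FOCS*.

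Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* 32.

Bergemann, D., Heumann, T. and Morris, S. (2025). Procurement without priors: a simple mechanism and its notable performance. arXiv:2512.09129.

El-Yaniv, R., Fiat, A., Karp, R. and Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica* 30.

Goldberg, A., Hartline, J., Karlin, A., Saks, M. and Wright, A. (2006). Competitive auctions. *Games Econ. Behav.* 55.

Goldner, K., Immorlica, N. and Lucier, B. (2019). Reducing inefficiency in carbon auctions with imperfect competition. arXiv:1912.06428.

Hartline, J. and Yan, Q. (2011). Envy, truth, and profit. *Proc. ACM EC*.

He, X., Tan, X. and Zou, J. (2023). An exit contract optimization problem. *ESAIM Control Optim. Calc. Var.* 29; arXiv:2108.09008.

Karlin, A., Manasse, M., McGeoch, L. and Owicki, S. (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11.

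Kruse, T. and Strack, P. (2015). Optimal stopping with private information. *J. Econ. Theory* 159.

Lotker, Z., Patt-Shamir, B. and Rawitz, D. (2012). Rent, lease, or buy: randomized algorithms for multislope ski rental. *SIAM J. Discrete Math.* 26.

Myerson, R. (1981). Optimal auction design. *Math. Oper. Res.* 6.

Srivastav, S. and Zaehringer, M. (2024). The economics of coal phaseouts: auctions as a novel policy instrument for the energy transition. *Climate Policy* 24, 754–765.

Yao, A. (1977). Probabilistic computations: toward a unified measure of complexity. *Proc. FOCS*.
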